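\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{The Redundancy of Binary Linear Codes\\ with a Given Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many redundant servers a linear storage code needs so that each
of its $k$ objects has maximal achievable service rate at least $\lambda$.
Such a code has minimum distance at least $\lambda$, and binary BCH codes reach
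this distance with redundancy $O(\lambda\log k)$. We prove that service rate is
more expensive by an unbounded factor. For $\lambda\ge4$ and $k\ge16\lambda$,
every binary linear code, systematic or not, needs redundancy
$\Omega(\lambda\log(k/\lambda)\log M/\log\log M)$, where
$M=\min\{\lambda,\log(k/\lambda)\}$. The proof uses the polynomial
Freiman--Ruzsa theorem. We also show that redundancy $O(\lambda^2\log k)$
suffices, so the optimal order is $\log k$ for each fixed $\lambda\ge3$. The
exact dependence on $\lambda$ remains open. Finally, for fixed $\lambda>3$,
systematic binary codes whose minimum-weight dual codewords form a 2-design
need redundancy $\Omega(\log^2k)$, and so are not optimal for large $k$.
\end{abstract}

\section{Introduction}
A storage system adds redundant servers so that a popular object can be
requested faster than one server can deliver it. The \emph{service rate region}
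(SRR) of a code is the set of request rates that it supports~\cite{Aktas}. A
basic design problem is to cover a prescribed region with as few servers as
possible~\cite{Aktas,KKSS,KRS}. When only the total demand $\lambda$ is known
in advance, the region to be covered is a simplex. It is covered exactly when
each object, taken alone, can be served at rate $\lambda$.

Ly and Soljanin~\cite{LS} bounded these individual rates from below by the
number of orthogonal parity checks, and from above in terms of the dual
distance. They showed that a systematic binary code meets the upper bound when
its minimum-weight dual codewords form a 2-design. In particular, binary
Hamming codes have rate $3$ at every length. Later work treats $q$-ary Hamming
codes~\cite{CB} and further codes that support designs~\cite{CYB,YCB}. These
results evaluate given codes. They lead to the question of how much redundancy
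a rate $\lambda$ really requires.

The available bounds are far apart. Pairwise disjoint recovery sets, as in
private information retrieval (PIR) codes, cost a binary linear code
$\Omega(\sqrt k)$ redundant symbols once $\lambda\ge3$~\cite{RV}. For fixed
$\lambda$, the design criterion applied to Reed--Muller codes gives
$O((\log k)^{\lceil\log_2(\lambda-1)\rceil})$. In the other direction, the
minimum distance must be at least $\lambda$~\cite{KKS}, and sphere packing then
gives $\Omega(\lambda\log(k/\lambda))$ for binary codes. The Griesmer-type lower
bound of~\cite{KRS} gives no information for $k\ge2\lambda$.\footnote{A
Griesmer-type upper bound is announced without proof in Theorem~5 of the arXiv
version of~\cite{KRS}. It cannot hold when $k$ is large compared with
$\lambda\ge3$, since it would contradict sphere packing.}

The question also has a classical form. Up to a constant factor, the service
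rate is the number of errors withstood by one-step \emph{majority-logic
decoding} (MLD) with overlapping votes, the method introduced by
Rudolph~\cite{Rudolph}. We are therefore asking whether codes with this simple
decoder can match the redundancy of BCH codes. We show that they can match its
growth in the length, but must lose a factor that tends to infinity with the
number of errors.

Section~II states the problem and the results. Section~III relates service
rates to MLD. Section~IV determines the order of the redundancy in $k$, and
Section~V proves the main lower bound. Section~VI gives applications to MLD,
PIR codes and designs, and Section~VII concludes.

\section{Problem Statement}
We begin with notation and two results from additive combinatorics. We then
define the quantities of interest and list our contributions.

\subsection{Preliminaries and Notation}
Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. A matrix
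$\G\in\F_q^{k\times n}$ of rank $k$ generates a code of \emph{redundancy}
$r=n-k$. We write $V$ for the dual code, $d^\perp$ for its minimum distance,
and $V_X\subseteq\F_q^X$ for the space of restrictions of its words to
$X\subseteq[n]$. The $i$-th unit vector is $\boldsymbol e_i$. A
\emph{2-design} is a family of equal-sized subsets of $[n]$, called blocks, in
which all pairs of points lie in equally many blocks.

Entropy, mutual information and relative entropy are denoted by $\HH$, $\II$
and $\DD$, and $h$ is the binary entropy function. For random variables $B,C$
in a finite vector space over $\F_2$, the \emph{Ruzsa distance} is
\[
d[B;C]=\HH(B'+C')-\tfrac12\HH(B)-\tfrac12\HH(C),
\]
where $B',C'$ are independent copies of $B,C$. A subspace $U$ in this notation
stands for the uniform distribution on $U$. Thus
\begin{equation}\label{eq:dist}
2d[B;U]=\dim U+2\HH(B\bmod U)-\HH(B).
\end{equation}
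We use the entropic polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green,
Manners and Tao, and the entropic Balog--Szemer\'edi--Gowers lemma.

\begin{lemma}[{\cite[Thm.~1.8]{GGMT}}]\label{lem:pfr}
For any such $B,C$, some subspace $U$ satisfies $d[B;U]\le6\,d[B;C]$.
\end{lemma}

\begin{lemma}[{\cite[Lem.~A.2]{GGMT}}]\label{lem:bsg}
Let $B,C$ be jointly distributed and $Z=B+C$. Then
\begin{multline*}
\E_{z\sim Z}\,d[(B\,|\,Z=z);(C\,|\,Z=z)]\\
\le3\II(B;C)+2\HH(Z)-\HH(B)-\HH(C).
\end{multline*}
\end{lemma}

\subsection{Service Rates of Codes}
Each of $n$ servers stores one symbol of the codeword generated by $\G$ and
has capacity $1$. A \emph{recovery vector} for object $i$ is a vector
$a\in\F_q^n$ with $\G a=\boldsymbol e_i$. A set containing its support is a
\emph{recovery set}. A demand $(\lambda_1,\dots,\lambda_k)$ lies in the SRR if
each $\lambda_i$ can be split among the recovery sets of object $i$ so that
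the sets containing any one server receive total rate at most $1$.

Two recovery vectors for the same object differ by a word of $V$. The $k$
cosets of $V$ obtained in this way form a basis of $\F_q^n/V$. Hence, for every
$X\subseteq[n]$,
\begin{equation}\label{eq:span}
\text{their restrictions to $X$ span }\F_q^X/V_X.
\end{equation}

\subsection{Minimal Redundancy for a Given Service Rate}
Let $\lambda_i^{\max}$ be the maximal achievable rate of object $i$, and put
$\lambda(\G)=\min_i\lambda_i^{\max}$. Dividing an allocation by $\lambda$
shows that $\lambda_i^{\max}\ge\lambda$ if and only if some distribution $D_i$
on the recovery vectors of object $i$ satisfies
\begin{equation}\label{eq:smooth}
\Pr_{a\sim D_i}[a_x\ne0]\le1/\lambda\qquad\text{for all }x\in[n].
\end{equation}
This is the smoothness condition of Katz and Trevisan~\cite{KT}. Define
\[
\rho_q(k,\lambda)=\min\{n-k:\ \G\in\F_q^{k\times n},\ \lambda(\G)\ge\lambda\}.
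\]
By convexity, $k+\rho_q(k,\lambda)$ is the least number of servers that
support every demand of total rate $\lambda$. More generally,
$\rho_q(k,\lambda,s)$ is the least redundancy with which any $s$ objects can
be served simultaneously at rate $\lambda$ each.

\subsection{Summary of Contributions}
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, improves the sphere-packing
bound for binary linear codes by a factor that tends to infinity whenever
both $\lambda$ and $k/\lambda$ do. With Theorem~\ref{thm:order}, it gives
absolute constants $c,C>0$ such that
\[
c\,\frac{\lambda\log\lambda}{\log\log\lambda}\log k
\le\rho_2(k,\lambda)\le C\lambda^2\log k
\]
for $\lambda\ge4$ and $k\ge\lambda2^\lambda$.
\item For fixed $\lambda\ge3$ and $k\ge2s\lambda$, we show that
$\rho_q(k,\lambda,s)=\Theta(s\log(k/s))$, uniformly in $q$
(Theorem~\ref{thm:order}).
\item Hamming codes have the largest length among systematic linear codes
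with their redundancy and service rate, over any finite field
(Proposition~\ref{prop:hamming}).
\item For fixed $\lambda>3$, binary codes that reach rate $\lambda$ through
the 2-design criterion of~\cite{LS} have redundancy $\Omega(\log^2n)$
(Theorem~\ref{thm:design}).
\end{enumerate}

\section{Majority-logic Decoding}
A one-step majority-logic decoder has a multiset of recovery vectors for each
message symbol. Each vector casts a vote, namely its inner product with the
received word. We say that the decoder \emph{withstands $t$ errors} if, for
each symbol, any $t$ positions meet the supports of fewer than half of its
votes. This covers decoding with $2t$ orthogonal checks, as well as Rudolph's
decoding with the blocks of a design~\cite{Rudolph}. It gives no credit for
errors that cancel inside a vote.

The link found in~\cite{LS} for orthogonal checks holds in both directions
once votes may overlap.

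\begin{proposition}\label{prop:mld}
If $\G$ has a one-step decoder that withstands $t$ errors, then
$\lambda(\G)\ge t$. If $\lambda(\G)>2t$, then it has such a decoder.
\end{proposition}
\begin{proof}
Suppose a symbol has $N$ votes. Choose $t$ positions greedily, each meeting
as many votes as possible among those not yet met. More than $N/2$ votes
remain, and the last position met fewer than $N/(2t)$ new votes. So every
position meets fewer than $N/(2t)$ of the remaining votes, and the uniform
distribution on them satisfies~\eqref{eq:smooth} with $\lambda=t$.

Conversely, an optimal $D_i$ solves a rational linear program, so it can be
taken uniform on a multiset. Any $t$ positions meet at most a fraction
$t/\lambda(\G)<1/2$ of that multiset.
\end{proof}

\section{Logarithmic Redundancy over Every Field}
The lower bound in this section applies the dual-distance argument
of~\cite{LS} to a sequence of shortened codes. The upper bound takes its
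parity checks from a lossless expander. For $s=1$ they form a superimposed
code~\cite{KS}. The analysis adapts arguments from linear-programming
decoding~\cite{FMSSW} and, more directly, from sparse recovery~\cite{BGIKS}.

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that, for every prime power $q$ and all
$1\le s\le k$ and $\lambda\ge2$ with $s\lambda\ge3$,
\[
\frac{s\lambda}{7}\log\frac{k}{s\lambda}
\le\rho_q(k,\lambda,s)\le Cs\lambda^2\log\frac{2k}{s}.
\]
\end{theorem}
\begin{proof}
Put $T=s\lambda$.

\step{Step 1: Lower bound.}
Let $X\subseteq[n]$ satisfy $|X|-\dim V_X\ge s$. By~\eqref{eq:span}, there are
$s$ objects none of whose recovery vectors vanishes on $X$. Serve each of them
at rate $\lambda$. The total load on $X$ is at most $|X|$. Hence, for one of
these objects, the restricted recovery vector has mean weight at most $|X|/T$.

Each value of this restriction is nonzero, so it has probability at most
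$1/2$ by~\eqref{eq:smooth}. The two lightest values therefore have total
weight at most $2|X|/T$. Their difference is a nonzero word of $V_X$. Deleting
its support from $X$ lowers $\dim V_X$ and keeps at least a fraction $1-2/T$
of the positions.

Start from $X=[n]$ and repeat. After at most $r$ deletions, $|X|\le r+s$.
Since $1-2/T\ge27^{-1/T}$ for $T\ge3$,
\[
k\,27^{-r/T}\le r+s\le Te^{r/T}.
\]
The lower bound follows because $27e<2^7$.

\step{Step 2: The code.}
Put $\gamma=1/(4\lambda)$, $b=\lceil2e^2s/\gamma\rceil$ and
$g=\lceil\gamma^{-1}\ln(e^2k/s)\rceil$. Take $k$ systematic servers and $g$
groups of $b$ parity servers. Join each object to one random parity server in
each group, and let each parity server store the sum of its neighbors. The
redundancy is $gb=O(s\lambda^2\log(2k/s))$.

Write $N(S)$ for the neighborhood of a set $S$ of objects. With positive
probability,
\begin{equation}\label{eq:expand}
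|N(S)|\ge(1-\gamma)g|S|\qquad\text{whenever }|S|\le2s.
\end{equation}
Indeed, if $|S|=u\le2s$, each of its $gu$ edges repeats an earlier endpoint
with conditional probability at most $u/b$. By the Chernoff and union bounds,
some set of size $u$ violates~\eqref{eq:expand} with probability at most
\[
\Bigl(\frac{ek}{u}\Bigr)^{u}\Bigl(\frac{eu}{\gamma b}\Bigr)^{\gamma gu}
\le\Bigl(\frac{ek}{2s}\,e^{-\gamma g}\Bigr)^{u}\le(2e)^{-u}.
\]
These bounds sum to less than $1$. Fix a graph satisfying~\eqref{eq:expand}.

\step{Step 3: The allocation.}
Let $y$ be a probability vector on the servers, and let $z_i$ be the least
$y$-weight of a recovery set for object $i$. Then $\sum_iz_i\le1$. Relabel so
that $z_1\ge z_2\ge\cdots$, and put $S=[s]$ and $z(S)=\sum_{i\in S}z_i$. By
the minimax theorem, it suffices to show that $z(S)\le1/\lambda$ for every $y$.

For $p\in N(S)$, let $i(p)$ be its first neighbor, and call the edge between
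them \emph{leading}. Object $i(p)$ can be recovered from $p$ and the other
neighbors of $p$, so
\begin{equation}\label{eq:cone}
z_{i(p)}\le y_p+\sum_{i\sim p,\ i\ne i(p)}z_i .
\end{equation}
Give each edge the $z$-value of its object. For $u\le s$, the first $u$
objects have at most $\gamma gu$ non-leading edges, by~\eqref{eq:expand}.
Summation by parts shows that the non-leading edges at $S$ have total value at
most $\gamma g\,z(S)$.

Split the other objects into consecutive sets $S_1,S_2,\dots$ of size $s$,
the last possibly smaller, and put $S_0=S$. By~\eqref{eq:expand} for
$S\cup S_j$, at most $2\gamma gs$ edges join $S_j$ to $N(S)$. Each has value at
most $z(S_{j-1})/s$, so all these edges have total value at most $2\gamma g$.
Summing~\eqref{eq:cone} over $p$ gives
\[
(1-2\gamma)g\,z(S)\le1+2\gamma g .
\]
As $g\ge1/\gamma$ and $\gamma\le1/8$, we obtain $z(S)\le4\gamma=1/\lambda$.
\end{proof}

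For systematic codes, the argument of Step~1 gives an exact bound.

\begin{proposition}\label{prop:hamming}
Let $Q>1$ be real. If $\G$ is systematic over any finite field and
$\lambda(\G)\ge2+1/(Q-1)$, then $n\le(Q^r-1)/(Q-1)$.
\end{proposition}
\begin{proof}
Put $\lambda=2+1/(Q-1)$ and $N_j=(Q^j-1)/(Q-1)$. We prove $|X|\le N_j$ by
induction on $j=\dim V_X$. If $X$ contains only parity positions, then
$|X|=j\le N_j$. Otherwise, let $i\in X$ be a systematic position, and condition
$D_i$ on avoiding it. Every other position is now used with probability at
most $1/(\lambda-1)=1-1/Q$. So some recovery vector $a$ with $a_i=0$ vanishes
on a set $X'\subseteq X\setminus\{i\}$ of size at least $(|X|-1)/Q$. The dual
word $a-\boldsymbol e_i$ vanishes on $X'$ but not on $X$. Thus
$\dim V_{X'}<j$, and $|X|\le1+QN_{j-1}=N_j$.
\end{proof}

For $Q=q$, equality holds for the $q$-ary Hamming code, whose service rate is
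$2+1/(q-1)$~\cite{LS,CB}.

\section{Service Rate Versus Minimum Distance}
From now on, all codes are binary. We prove that the lower bound of
Theorem~\ref{thm:order} for $s=1$ cannot be attained within a constant factor.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
$\lambda\ge4$, $k\ge16\lambda$ and $M=\min\{\lambda,\log(k/\lambda)\}$. Then
\[
\rho_2(k,\lambda)\ge c\,\lambda\log\frac k\lambda\cdot
\frac{\log M}{\log\log M}.
\]
\end{theorem}

The idea is as follows. A large service rate produces many sparse dual words.
If the redundancy is small, then a constant fraction of these words lie in a
few subspaces of very small dimension. One of these subspaces must correct
many errors by itself, and its dimension is too small for that.

The use of PFR to find structure in biased matrices of low rank over $\F_2$ is
due to Ben-Sasson and Ron-Zewi~\cite{BR}, under the name \emph{approximate
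duality}. See~\cite{BLR} and the recent work~\cite{Li,LEE}. We need an
asymmetric form whose loss on one side does not depend on the dimension, and
we prove it in full. No attempt is made to optimize constants.

\subsection{Sums That Often Vanish}
The next lemma finds a subspace that captures a single summand of a long sum.
Its constants do not depend on the number of summands. Conditioning on samples
until further samples are nearly independent is a familiar device; see,
e.g.,~\cite{RT}. The use of a minimizer follows~\cite{GGMT}.

\begin{lemma}\label{lem:sums}
Let $\nu$ be a distribution on a finite vector space over $\F_2$. Suppose that
a sum of $m$ independent samples from $\nu$ vanishes with probability
$2^{-\Delta}>0$. Then some subspace $W$ satisfies
\[
\dim W+\frac{m}{3600}\log\frac1{\nu(W)}\le1.3\bigl(\Delta+\log(m+1)\bigr).
\]
\end{lemma}
\begin{proof}
Let $P$ be a distribution on $m$-tuples $\boldsymbol X=(X_1,\dots,X_m)$ from
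the support of $\nu$. Put $A=\sum_ju_jX_j$, where the $u_j$ are independent
uniform bits. Given $\boldsymbol X$, the vector $A$ is uniform on the span of
the $X_j$. Define
\[
\Phi(P,W)=\dim W+\tfrac54\HH(A\bmod W)+\tfrac1{3600}\DD(P\|\nu^{m}).
\]
By compactness, $\Phi$ attains its minimum.

\step{Step 1: The minimum is small.}
Take $W=\{0\}$, and let $P$ be $\nu^m$ conditioned on $\sum_jX_j=0$. Then
$\DD(P\|\nu^m)=\Delta$. For fixed $S\subseteq[m]$, the sum over $S$ equals the
sum over $S^c$. Hence
\[
\HH\Bigl(\sum_{j\in S}X_j\Bigr)\le\II(X_S;X_{S^c})\le\DD(P\|\nu^m)=\Delta .
\]
The law of this sum depends only on $|S|$, so $\HH(A)\le\Delta+\log(m+1)$.
Thus $\min\Phi\le1.3(\Delta+\log(m+1))$.

\step{Step 2: At a minimizer, $A\bmod W$ is constant.}
Let $(P,W)$ be a minimizer. Let $A_1,A_2,\dots$ be copies of $A\bmod W$ that
are independent given $\boldsymbol X$, and put
$\eta_j=\HH(A_{j+1}\,|\,A_1,\dots,A_j)$. This sequence is nonnegative and
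nonincreasing. So some $1\le j\le360$ satisfies
$\eta_{j-1}-\eta_j\le\eta_0/360$.

Put $B=A_{j+1}$ and $C=A_j+A_{j+1}$. Given $\boldsymbol X$ and
$A_1,\dots,A_{j-1}$, any two of $B$, $C$ and $B+C=A_j$ are independent and
uniform on the same subspace. Consequently, given only $A_1,\dots,A_{j-1}$,
all three have the same law, and
\[
\II(B;C\,|\,A_1,\dots,A_{j-1})=\eta_{j-1}-\eta_j .
\]
Let $Z=(A_1,\dots,A_j)$, and use a subscript $z$ for conditioning on $Z=z$.
Apply Lemma~\ref{lem:bsg} for each value of $(A_1,\dots,A_{j-1})$ and average.
This gives $\E_z\,d[B_z;C_z]\le\eta_0/120$. By Lemma~\ref{lem:pfr}, there are
subspaces $U_z$ of the quotient by $W$ with $\E_z\,d[B_z;U_z]\le\eta_0/20$.
By~\eqref{eq:dist},
\[
\E_z\bigl[\dim U_z+2\HH(B_z\bmod U_z)\bigr]\le\eta_j+0.1\eta_0\le1.1\eta_0 .
\]

Let $W_z$ be the preimage of $U_z$, and let $P_z$ be the law of
$\boldsymbol X$ given $Z=z$. The variable $A\bmod W$ associated with $P_z$ has
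the law of $B_z$. Moreover,
\[
\E_z\DD(P_z\|\nu^m)-\DD(P\|\nu^m)=\II(\boldsymbol X;Z)\le360\eta_0 .
\]
Altogether,
\[
\E_z\Phi(P_z,W_z)\le\Phi(P,W)+(1.1+0.1-1.25)\eta_0 .
\]
Minimality forces $\eta_0=0$.

\step{Step 3: Conclusion.}
The event $A=0$ has positive probability, so $A\in W$ almost surely. Hence $P$
is supported on $W^m$, and $\DD(P\|\nu^m)\ge m\log(1/\nu(W))$. Step~1
completes the proof.
\end{proof}

\subsection{Sparse Parity Checks Concentrate on Subspaces}
Call a space $E\subseteq\F_2^X$ \emph{$\theta$-spread} if the common zeros of
each subspace $W\subseteq E$ form at most a fraction $2^{-\theta\dim W}$ of
$X$. Subspaces of a $\theta$-spread space are $\theta$-spread. Put
$C_0=2\cdot10^9$.

\begin{lemma}\label{lem:shrink}
Let $0<\theta\le\epsilon\le1/4$, and let $E$ be $\theta$-spread of dimension
$v\ge C_0/\theta$. Let $\nu$ be a distribution on words of $E$ of weight at
most $\epsilon|X|$. Then some subspace $W\subseteq E$ satisfies
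\[
\dim W\le3v/4,\qquad \nu(W)\ge2^{-C_0\epsilon/\theta}.
\]
\end{lemma}
\begin{proof}
A uniform position $x\in X$ defines the functional $f\mapsto f_x$ on $E$. Let
$\mu$ be its law on the dual space $E^*$. Choose an even integer $\ell$
between $6000/\theta$ and $7000/\theta$. Let $m$ be the largest even integer
not exceeding $v/(80\epsilon\ell)$. The assumptions give $2\le m,\ell\le v$,
as well as $m\ge v/(160\epsilon\ell)$ and $\log(2v+1)\le0.02v$.

Let $F$ be a sum of $m$ samples from $\nu$ and $S$ a sum of $\ell$ samples
from $\mu$, all independent. Since $\ell$ and $m$ are even, two uses of
Jensen's inequality give
\begin{align*}
\E(-1)^{S(F)}&=\E_F\bigl(\E_x(-1)^{F_x}\bigr)^\ell\\
&\ge\Bigl(\E_x\bigl(\E_{f\sim\nu}(-1)^{f_x}\bigr)^m\Bigr)^{\ell}\\
&\ge(1-2\epsilon)^{m\ell}\ge2^{-4\epsilon m\ell}\ge2^{-v/20}.
\end{align*}
Let $2^{-\Delta_\nu}$ be the probability that two independent copies of $F$
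agree, that is, that a sum of $2m$ samples from $\nu$ vanishes. Define
$\Delta_\mu$ from $S$ in the same way. The character matrix of $E$ has
operator norm $2^{v/2}$, so
\[
\E(-1)^{S(F)}\le2^{(v-\Delta_\mu-\Delta_\nu)/2}.
\]
Therefore $\min\{\Delta_\mu,\Delta_\nu\}\le0.55v$.

Suppose that $\Delta_\mu\le0.55v$. Since $1.3\cdot0.57<3/4$,
Lemma~\ref{lem:sums} with $2\ell$ summands gives a subspace $U\subseteq E^*$
with $\dim U\le3v/4$ and
\[
\log(1/\mu(U))\le1350v/\ell<\theta v/4 .
\]
But $\mu(U)$ is the fraction of common zeros of the annihilator of $U$, which
has dimension at least $v/4$. This contradicts spreadness.

Hence $\Delta_\nu\le0.55v$. Lemma~\ref{lem:sums} with $2m$ summands gives $W$
with $\dim W\le3v/4$ and
\[
\log(1/\nu(W))\le1350v/m\le216000\,\epsilon\ell\le C_0\epsilon/\theta.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
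For bounded $M$, the claim follows from Theorem~\ref{thm:order}. We may thus
assume that $M$ exceeds a large absolute constant. Put
$\tau=\log(k/\lambda)$, so that $\lambda,\tau\ge M$, and set
\begin{gather*}
K=\frac{\log M}{144C_0\log\log M},\qquad \theta=\frac1{2K\lambda},\\
J=\lceil\sqrt M\,\rceil,\qquad w=\frac{\lambda\tau}{\log^2M}.
\end{gather*}
Note that $1\le K\le\log M$. Suppose that $\lambda(\G)\ge\lambda$ and
$r\le K\lambda\tau$. We derive a contradiction.

\step{Step 1: Pass to a spread set of servers.}
Choose a nonempty $X\subseteq[n]$ that maximizes $\log|X|-\theta\dim V_X$.
Comparison with $[n]$ gives
\[
|X|\ge k2^{-\theta r}\ge\lambda2^{\tau/2}.
\]
If $X'$ is the set of common zeros of a subspace $W\subseteq V_X$, then
$\dim V_{X'}\le\dim V_X-\dim W$. By the choice of $X$, the space $V_X$ is
$\theta$-spread.

Restrict all vectors to $X$, and fix distributions $D_i$ as
in~\eqref{eq:smooth}. By~\eqref{eq:span}, there is a set $I$ of at least
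$|X|-r$ objects whose cosets are linearly independent in $\F_2^X/V_X$.

\step{Step 2: Cover the sparse checks by $J$ small subspaces.}
Call a word of $V_X$ \emph{light} if its weight is at most $4|X|/\lambda$. We
claim that every distribution on light words gives mass at least $M^{-1/2}$ to
some subspace of dimension at most $w$.

To see this, apply Lemma~\ref{lem:shrink} with $\epsilon=4/\lambda$, condition
on the resulting subspace, and repeat while the dimension exceeds $w$. The
lemma applies each time because $w\ge2C_0K\lambda=C_0/\theta$. Since
$r/w\le\log^3M$, there are at most $9\log\log M$ rounds. Each keeps at least a
fraction $2^{-8C_0K}$ of the mass, and $2^{-72C_0K\log\log M}=M^{-1/2}$. This
proves the claim.

Now draw $i$ uniformly from $I$, draw $a,a'$ independently from $D_i$, and put
$f=a+a'\in V_X$. Given $i$, each coordinate of $f$ is $1$ with probability at
most $2/\lambda$. So $f$ is light with probability at least $1/2$. Apply the
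claim $J$ times, each time to the light words not yet covered. We obtain
subspaces $W_1,\dots,W_J\subseteq V_X$ of dimension at most $w$ with
\begin{equation}\label{eq:cover}
\Pr[f\in W_1\cup\dots\cup W_J]\ge\tfrac12(1-e^{-1})>0.3 .
\end{equation}

\step{Step 3: Find many objects that use these subspaces alike.}
Say that $f$ has \emph{type} $j$ if $j$ is the first index with $f\in W_j$.
Let $p_{ij}$ be the probability of type $j$ given $i$. By~\eqref{eq:cover}, at
least $|I|/8$ objects satisfy $\sum_jp_{ij}\ge0.2$. The integer vector
$(\lfloor10Jp_{ij}\rfloor)_{j\in[J]}$ has sum at most $10J$, so it takes at
most $\binom{11J}{J}\le2^{11J}$ values. Let $I'$ be a largest set of these
objects on which it has one value $(\kappa_j)$. Then
\begin{equation}\label{eq:profile}
p_{ij}\ge\frac{\kappa_j}{10J}\quad(i\in I'),\qquad\sum_j\kappa_j\ge J .
\end{equation}
Since $J\le\sqrt\tau+1$ and $r\le\lambda\tau^2$,
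\[
|I'|\ge2^{-11J-3}\lambda(2^{\tau/2}-\tau^2)\ge\lambda2^{\tau/4}\ge r .
\]
Let $U$ be the span of $V_X$ and the recovery vectors of the objects in $I'$.
Choose $Y\subseteq X$ with $|Y|=\dim U\le2|I'|$ such that restriction to $Y$
is injective on $U$.

\step{Step 4: Select one subspace.}
Call a word \emph{dense} if it has more than $80|Y|/\lambda$ ones in $Y$.
Given any $i$, the word $f$ is dense with probability at most $1/40$. Let
$b_{ij}$ be the probability, given $i$, that $f$ is dense and has type $j$.
Let $b_j$ be its average over $i\in I'$. By~\eqref{eq:profile},
\[
\sum_jb_j\le\frac1{40}\le\sum_j\frac{\kappa_j}{40J}.
\]
So we may fix $j$ with $\kappa_j\ge1$ and $b_j\le\kappa_j/(40J)$. By Markov's
inequality, the set $I''$ of objects in $I'$ with $b_{ij}\le\kappa_j/(20J)$
has size at least $|I'|/2$.

Let $W$ be the span of the words of $W_j$ that are not dense. For $i\in I''$,
\[
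\Pr_{a,a'\sim D_i}[a+a'\in W]\ge p_{ij}-b_{ij}\ge\frac1{20J}.
\]
The left side is the sum of the squared $D_i$-masses of the cosets of $W$.
Hence object $i$ has a recovery vector $a^{(i)}$ with
\begin{equation}\label{eq:coset}
D_i(a^{(i)}+W)\ge\frac1{20J}.
\end{equation}
The vectors $a^{(i)}$, $i\in I''$, are linearly independent and lie in $U$. So
there is a set $Y'\subseteq Y$ on which they restrict to a basis of
$\F_2^{Y'}$. It satisfies $|Y'|=|I''|\ge|I'|/2\ge|Y|/4$.

\step{Step 5: This subspace corrects too many errors.}
Put $\ell=\lfloor\lambda/(50J)\rfloor\ge\lambda/(100J)$. Choose a basis of $W$
consisting of words that are not dense. The \emph{syndrome} of a subset of
$Y'$ is the list of inner products of its incidence vector with this basis.

Distinct $\ell$-subsets of $Y'$ have distinct syndromes. Indeed, suppose two
have the same syndrome, and let $u$ be the sum of their incidence vectors. Then
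$u$ is orthogonal to $W$. By~\eqref{eq:smooth}, a vector drawn from $D_i$
meets the support of $u$ with probability at most $2\ell/\lambda\le1/(25J)$.
By~\eqref{eq:coset}, some vector of $a^{(i)}+W$ avoids this support. Thus
$\langle a^{(i)},u\rangle=0$ for all $i\in I''$, which forces $u=0$.

The syndrome of a uniform $\ell$-subset therefore has entropy
\[
\log\binom{|Y'|}{\ell}\ge\ell\log\frac{|Y'|}{\ell}
\ge\frac{\ell\tau}{4}\ge\frac{\lambda\tau}{400J}.
\]
On the other hand, it has at most $w$ coordinates, and each is $1$ with
probability at most $320\ell/\lambda\le7/J$. So its entropy is at most
\[
w\,h(7/J)=O\Bigl(\frac{\lambda\tau}{J\log M}\Bigr).
\]
For large $M$ these bounds are incompatible. Hence $r>K\lambda\tau$.
\end{proof}

\section{Applications and Connection to Combinatorial Designs}
We first translate Theorem~\ref{thm:main} into statements about decoding and
PIR codes. We then compare codes from designs with the optimum.

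\subsection{Application to MLD and PIR Codes}
For fixed $t$, binary BCH codes correct $t$ errors with redundancy
$(t+o(1))\log k$~\cite{MS}.

\begin{corollary}
There are absolute constants $c,C>0$ such that, for $t\ge4$ and $k\ge t2^t$,
the least redundancy of a binary linear code of dimension $k$ with a one-step
decoder that withstands $t$ errors lies between
\[
c\,\frac{t\log t}{\log\log t}\log k\qquad\text{and}\qquad Ct^2\log k .
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:mld}, it lies between $\rho_2(k,t)$ and
$\rho_2(k,2t+1)$. Apply Theorems~\ref{thm:main} and~\ref{thm:order}, noting
that $M=t$ and $\log(k/t)\ge\frac12\log k$.
\end{proof}

\begin{remark}
If every object has $\lambda$ disjoint recovery sets, then
$\lambda(\G)\ge\lambda$. For fixed $0<\alpha<1$ and
$\lambda=\lceil k^\alpha\rceil$, binary linear PIR codes therefore have
redundancy
\[
\Omega\Bigl(\lambda\log k\cdot\frac{\log\log k}{\log\log\log k}\Bigr).
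\]
For $\alpha\ge1/2$, this exceeds both the bound of~\cite{RV} and the
sphere-packing bound.
\end{remark}

\subsection{Application to Codes That Support Designs}
If $\G$ is systematic and the minimum-weight dual codewords form a 2-design,
then $\lambda(\G)=1+(n-1)/(d^\perp-1)$~\cite{LS}. At rate $3$, this class
contains the Hamming codes, which are optimal by
Proposition~\ref{prop:hamming}. At any higher fixed rate, its long members are
far from optimal.

\begin{theorem}\label{thm:design}
For each $\lambda>3$ there are $c_\lambda>0$ and $n_0$ with the following
property. Let $\G$ be a systematic binary matrix with $n\ge n_0$, $d^\perp>1$
and $\lambda(\G)\ge\lambda$. If the supports of the minimum-weight dual
codewords form a 2-design, then $r\ge c_\lambda\log^2n$.
\end{theorem}
\begin{proof}
We show that majority voting locates about $\log n$ random errors well enough
to force a large syndrome entropy.

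Put $\epsilon=d^\perp/n$ and $\beta=1-2\epsilon$. The formula for
$\lambda(\G)$ gives $\beta\ge\beta_0=(\lambda-3)/(2\lambda-2)$ for large $n$.
For independent uniform blocks $f,g$, put $\xi=|f\cap g|/n-\epsilon^2$. By the
design property, $|f\cap g|$ has the same first two moments as for two random
$d^\perp$-subsets. Thus $\E\xi^2\le\epsilon^2/n$. Both blocks contain a given
point $x$ with probability $\epsilon^2$, so
\[
\E\bigl[\,|\xi|\ \big|\ x\in f\cap g\bigr]\le n^{-1/2}.
\]

Let $\ell=\lfloor\log n/(16\log(1/\beta_0))\rfloor$. For $u\in\F_2^n$, let
$T_x(u)$ be the average of $(-1)^{\langle f,u\rangle}$ over the blocks
containing $x$. It depends only on the syndrome of $u$ with respect to $V$.
Suppose $u$ is a sum of $j\le\ell$ independent uniform unit vectors. Then
$T_x(u)$ has mean $\beta^j$ and second moment
$\E[(\beta^2+4\xi)^j\,|\,x\in f\cap g]$, where $|\beta^2+4\xi|\le1$. Its
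variance is therefore at most $4\ell/\sqrt n$. By Chebyshev's inequality,
\begin{equation}\label{eq:vote}
\Pr[T_x(u)\le0]\le4\ell\beta_0^{-2\ell}n^{-1/2}\le n^{-1/4}.
\end{equation}

Take $u=\boldsymbol e_{x_1}+\dots+\boldsymbol e_{x_\ell}$ with independent
uniform $x_j$, and let $\sigma\in\F_2^r$ be its syndrome. We have
$T_{x_1}(u)=-T_{x_1}(u+\boldsymbol e_{x_1})$. By~\eqref{eq:vote}, the event
$T_x(u)<0$ has probability at least $1-n^{-1/4}$ when $x=x_1$, and at most
$n^{-1/4}$ when $x$ is independent of $u$. Data processing gives
\[
\II(x_1;\sigma)\ge\tfrac14(1-n^{-1/4})\log n-1\ge\tfrac15\log n .
\]
Since the $x_j$ are independent,
$r\ge\HH(\sigma)\ge\sum_j\II(x_j;\sigma)\ge\frac\ell5\log n$.
\end{proof}

\begin{remark}
For $3<\lambda\le5$, the order $\log^2n$ is attained. The dual of
$\mathrm{RM}(2,m)$ has $n=2^m$, $d^\perp=n/4$ and $r=1+m+\binom m2$. Its
minimum-weight dual codewords are the flats of codimension $2$, which form a
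2-design~\cite{MS}.
\end{remark}

\section{Conclusion}
For each fixed service rate $\lambda\ge3$, the least redundancy of a linear
code has order $\log k$. For binary codes, neither disjoint recovery sets nor,
above rate $3$, the 2-design criterion can reach this order. The coefficient of
$\log k$ for binary codes is superlinear in $\lambda$, which separates service
rate from minimum distance. We have not determined that coefficient: its order
lies between $\lambda\log\lambda/\log\log\lambda$ and $\lambda^2$. Closing this
gap, and extending Theorem~\ref{thm:main} to other fields and to nonlinear
codes, are left open.

\end{document}
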